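# Worst-case efficiency of linear composite quantile regression in single-index models with normal covariates

Claude

*Autonomous unpublished manuscript*

*MSC:* 62G05, 62G35, 62J02, 60E15

*Keywords:* Composite quantile regression; Single-index structure; Link violation; Relative efficiency; Gaussian isoperimetry

**Abstract.** We ask how much precision an unknown link can cost linear composite quantile regression when it estimates an index direction, assuming normal covariates and a continuous response. In the transformation model with normal errors, a wrong response scale multiplies the asymptotic variance by at most $(1+R)/(1-R)$, where $R$ is the multiple correlation on the correct scale. This factor is the best one valid for all choices of quantile levels. For the estimate that averages all levels, we bound the error in terms of one rank correlation, both asymptotically and in finite samples. The bound is uniform over monotone links, and arbitrary links cost a logarithmic factor that is necessary in the asymptotic variance.

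## 1. Introduction

Suppose that a response $y$ depends on a covariate vector $x\in\mathbb R^d$ through one linear combination,

$$y=G(\theta_0^\top x,\epsilon),\tag{1.1}$$

with $G$ unknown and $\epsilon$ independent of $x$. Two familiar cases are the transformation model $y=T(\theta_0^\top x+\epsilon)$ and the additive model $y=g(\theta_0^\top x)+\epsilon$. Wang and Lin (2014) proposed to ignore $G$ and fit a linear composite quantile regression (CQR). Under the linearity condition on $x$, they showed that the population slope equals $\kappa\theta_0$ for a constant $\kappa$.

The reason to choose CQR is a guarantee from the linear model. With many quantile levels, its efficiency relative to least squares (LS) is bounded below over all error laws (Zou and Yuan, 2008; Hodges and Lehmann, 1956). Under (1.1), however, the variance of the estimated direction is inversely proportional to $\kappa^2$ and to a squared residual density, and the link can make either one tiny. Since CQR is not invariant under monotone changes of $y$, it is natural to ask: *how bad can the link make it?*

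Proportionality of slopes under link violation goes back to Brillinger (1983) and Li and Duan (1989). Error bounds were given by Plan and Vershynin (2016) for LS, and by Genzel (2017) for differentiable convex losses with restricted strong convexity. Their bounds on the direction involve link-dependent scale parameters, which are the quantities at issue here. Efficiency guarantees for single-index CQR are known when the link is also estimated (Sun, 2016). Rejchel and Bogdan (2020) remove the dependence on the response scale by replacing $y$ with its rank, but this gives up the accuracy available in a nearly exact linear model. We know of no variance bound for linear CQR that is uniform over links.

For normal covariates and a continuous response, we prove the following.

(i) In the transformation model with a positive log-concave error density, the variance has an explicit bound for every transformation and all levels and weights. The constant is sharp over this family of estimates.

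(ii) If all levels are averaged, a bound of the same order holds for every monotone link, with no shape condition on the error. For arbitrary links the worst-case variance is larger by exactly a squared logarithm. Finite-sample versions need no moments or densities.

(iii) For the estimate in (ii), a positive lower bound on the efficiency relative to LS survives in the transformation model, for each positive error density with finite Fisher information. It fails in the additive model, even with normal errors and a monotone link.

Section 2 states the results and Section 3 evaluates them in an example. The proofs are in the Appendix.

## 2. Main results

### 2.1. Variance of the estimated direction

Throughout, $d\ge2$, $x\sim N(0,I_d)$, $\|\theta_0\|=1$, and $y$ has a continuous distribution function $F_y$. By affine equivariance, every result except Theorem 4(b) extends to $N(\mu,\Sigma)$ after standardization. Put $z=\theta_0^\top x$ and $\Pi=I_d-\theta_0\theta_0^\top$. The letter $C$ denotes absolute constants, and $\phi,\Phi$ are the standard normal density and distribution function.

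Let $\omega$ be a probability measure with weights $\omega_k$ at levels $\tau_1,\dots,\tau_K\in(0,1)$. From $n$ independent observations, the estimate $\hat\theta$ minimizes, jointly with the intercepts,

$$\sum_{k=1}^K\omega_k\sum_{i=1}^n\rho_{\tau_k}(y_i-b_k-\theta^\top x_i),\qquad \rho_\tau(u)=u(\tau-1_{\{u<0\}}).$$

Wang and Lin take $\tau_k=k/(K+1)$ and equal weights. We also allow $\omega$ to be uniform on $(0,1)$, and write $K=\infty$ for this case. Then $\hat\theta$ is the Wilcoxon estimate of Jaeckel (1972), which minimizes

$$L_n(\theta)=\frac1{4n(n-1)}\sum_{i\ne j}|y_i-y_j-\theta^\top(x_i-x_j)|.$$

Population objectives are centred at their value at zero, so no moment of $y$ is needed. Define

$$J(u)=\int(\tau-1_{\{u\le\tau\}})\,\omega(d\tau),\quad s_J^2=\int_0^1J^2,\quad \gamma=E\{zJ(F_y(y))\},\quad \Gamma=\gamma/s_J .$$

Thus $\Gamma$ is the correlation between the index and the rank score of $y$. It is unchanged by strictly increasing transformations of $y$. For $K=\infty$, $J(u)=u-1/2$ and $s_J^2=1/12$. We assume $\Gamma\ne0$.

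The asymptotic results use the usual regularity condition.

**(C1)** Near a minimizer, the population objective is twice continuously differentiable with positive definite Hessian. The residual $r$ at this minimizer has a bounded continuous density $f_r$.

**Proposition 1.** *Under (C1), the population slope is $\kappa\theta_0$ with $\kappa\gamma>0$. For fixed $d$,*

$$\sqrt n\{\hat\theta/\|\hat\theta\|-\operatorname{sgn}(\gamma)\theta_0\}\to N(0,V\Pi)\quad\text{in distribution},$$

*where*

$$V=s_J^2/h^2,\qquad h=|\kappa|\int f_r(F_r^{-1}(\tau))\,\omega(d\tau).\tag{2.1}$$

This is the standard sandwich formula. The problem is to bound $h$ from below.

### 2.2. The transformation model

**(C2)** $y=T(w)$, where $w=z+\epsilon$ and $T$ is strictly increasing. The density $f$ of $\epsilon$ is positive and absolutely continuous, with integrable derivative.

**(C3)** The function $-\log f$ is convex. Moreover, either $\sigma=0$, or $\sigma>0$ and $-\log f(e)-e^2/(2\sigma^2)$ is concave. Put $R=(1+\sigma^2)^{-1/2}$.

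We show in the Appendix that (C2) implies (C1) and $\gamma>0$. For $N(0,\sigma^2)$ errors, $R=\operatorname{corr}(z,w)$. Logistic errors with scale $\nu$ satisfy (C3) with $\sigma^2=2\nu^2$. Every positive log-concave density satisfies it with $R=1$.

Let $V_0$ be the value of $V$ when $T$ is the identity, that is, when the correct scale is known.

**Theorem 1.** *Assume (C2) and (C3).*

(a) *For every $T$ and every $\omega$, including $K=\infty$,*

$$V_0\le V\le\frac{(1+R)^2}{\Gamma^2}.$$

*If $R<1$, it follows that*

$$V\le\frac{1+R}{1-R}\,V_0.\tag{2.2}$$

(b) *For $N(0,\sigma^2)$ errors and every $\sigma>0$,*

$$\sup_{T,\omega}V\Gamma^2=(1+R)^2,\qquad \sup_{T,\omega}\frac V{V_0}=\frac{1+R}{1-R}.$$

*Both suprema are approached with $K=1$ and $T(w)=e^{jw}$, $j\to\infty$.*

**Remark 1.** The worst case is therefore a log-linear model fitted without taking logarithms. For log-concave errors in general, $V\le4/\Gamma^2$, and letting $\sigma\to0$ in (b) shows that 4 cannot be lowered. The extremal examples use levels tending to 1. We do not determine the best constant for a fixed $\omega$.

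The proof treats the residual density as a weighted length of a monotone curve in the $(z,w)$-plane. The lower bound on this length is a variant of Bobkov's (1997) inequality.

### 2.3. General links and comparison with least squares

For finite $K$ some condition like (C3) is needed, since even in a linear model the error density may nearly vanish at the $K$ quantiles. Averaging all levels removes this obstacle.

Call the link *monotone* if $G$ is nondecreasing in its first argument. Set $\Lambda=1$ for a monotone link, and $\Lambda=\log(2/|\Gamma|)$ otherwise.

**Theorem 2.** *Let $K=\infty$.*

(a) *Every model (1.1) satisfying (C1) has $V\le C\Lambda^2/\Gamma^2$.*

(b) *There is a sequence of such models with $\Gamma\downarrow0$ and $V\ge C^{-1}\log^2(1/\Gamma)/\Gamma^2$.*

When $Ey^2<\infty$, the LS counterpart of $V$ is

$$V_{LS}=\operatorname{var}(y-\kappa_{LS}z)/\kappa_{LS}^2,\qquad \kappa_{LS}=E(yz)$$

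(Brillinger, 1983), with $V_{LS}=\infty$ if $\kappa_{LS}=0$. The two classical models behave differently.

**Theorem 3.** *Let $K=\infty$.*

(a) *Let $\epsilon$ have a positive density $f$ with finite Fisher information. There is $c_f>0$ such that $V_{LS}/V\ge c_f$ whenever $y=T(z+\nu\epsilon)$, with $\nu>0$, $T$ strictly increasing and $Ey^2<\infty$.*

(b) *Over the models $y=g(z)+\epsilon$, with $\epsilon\sim N(0,1)$ and $g$ bounded, nondecreasing and nonconstant, $\inf V_{LS}/V=0$.*

### 2.4. Finite samples and variable selection

The next result does not assume (C1), and $d$ may grow with $n$. Write $\sin(\theta,\theta_0)=\|\Pi\theta\|/\|\theta\|$, with value 1 at $\theta=0$.

**Theorem 4.** *Let $K=\infty$, $n\ge2$ and $t>0$.*

(a) *With probability at least $1-e^{-t}$, every minimizer of $L_n$ satisfies*

$$\sin(\hat\theta,\theta_0)\le\frac{C\Lambda}{|\Gamma|}\sqrt{\frac{d+t}n}.$$

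(b) *Let $\theta_0$ have support $\mathcal A$ of size $q$, and let $\lambda=\sqrt{(t+\log2d)/n}$. With probability at least $1-2e^{-t}$, every minimizer $\hat\theta_\lambda$ of $L_n(\theta)+\lambda\|\theta\|_1$ vanishes outside $\mathcal A$ and satisfies*

$$\sin(\hat\theta_\lambda,\theta_0)\le\frac{C\Lambda}{|\Gamma|}\sqrt{\frac{q(t+\log d)}n}.$$

*On this event its support equals $\mathcal A$ whenever $\min_{j\in\mathcal A}|\theta_{0,j}|$ exceeds the right side.*

**Remark 2.** The estimate in (b) is the rank LASSO that Wang et al. (2020) studied in linear models. The theorem shows that its tuning parameter can be chosen without knowing the link or the noise.

## 3. A numerical illustration

Take $y=e^{z+\epsilon}$ with normal errors and $K=\infty$. Then $\Gamma^2=3R^2/\pi$, $V_0=(\pi/3)(R^{-2}-1)$ and $V_{LS}=e^{1/R^2}-2$. Theorem 1 gives $V\le(\pi/3)(1+1/R)^2$. The table evaluates these formulas.

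| $R$ | $V_0$ | Upper bound on $V$, for all $T$ | $V_{LS}$, for $T=\exp$ |
|---|---|---|---|
| 0.3 | 10.59 | 19.66 | $6.7\times10^4$ |
| 0.5 | 3.14 | 9.42 | 52.6 |
| 0.8 | 0.59 | 5.30 | 2.77 |

For $T(w)=e^{jw}$, $V_{LS}$ tends to infinity with $j$, while the bound on $V$ does not change.

## Appendix

For two independent observations, write $\Delta z=z_1-z_2$, and similarly for other variables. For $K=\infty$ the population objective is

$$L(\theta)=\tfrac14E(|\Delta y-\theta^\top\Delta x|-|\Delta y|).$$

If $r=y-\theta^\top x$ has no atoms, then

$$\nabla L(\theta)=-\tfrac14E(\Delta x\operatorname{sgn}\Delta r)=-E\{xJ(F_r(r))\}.\tag{A.1}$$

In particular, $\gamma=\tfrac14E(\Delta z\operatorname{sgn}\Delta y)$. If $\Pi\theta\ne0$, then $r$ has an independent normal component, and Stein's identity gives

$$\Pi\nabla L(\theta)=\Pi\theta\int f_r^2.\tag{A.2}$$

**Proof of Proposition 1.** By (C1) and convexity the minimizer is unique. The reflection $\Pi x\mapsto-\Pi x$ preserves the model, so the slope is $\kappa\theta_0$.

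At $\theta=0$, with the quantiles of $y$ as intercepts, the gradient is $-\gamma\theta_0$ in the slope and zero in the intercepts. By convexity, every minimizer therefore has $\gamma\,\theta_0^\top\theta>0$. The first-order condition in $\kappa$ is

$$E\{zJ(F_r(r))\}=0.\tag{A.3}$$

A convex M-estimate with a square-integrable subgradient and a positive definite population Hessian has the sandwich normal limit (Niemiro, 1992; Bose, 1998, for U-statistics). By the reflection, both sandwich matrices are block diagonal between $\Pi\theta$ and the other parameters. The score for $\Pi\theta$ is $J(F_r(r))\Pi x$, which has covariance $s_J^2\Pi$.

At slope $\kappa\theta_0+v$ with $v\perp\theta_0$, the corresponding part of the gradient is $v\sum_k\omega_kf_{r,v}(b_k)$, or $v\int f_{r,v}^2$ if $K=\infty$. Here $f_{r,v}=f_r*N(0,\|v\|^2)$. Letting $v\to0$ shows that the Hessian block is $(h/|\kappa|)\Pi$. The delta method gives (2.1). ∎

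**Verification of (C1) under (C2).** The density of $(z,w)$ is $p(z,w)=\phi(z)f(w-z)$. The function

$$\bar p(w)=\sup_z(1+z^2)p(z,w)\le\int|\partial_z\{(1+z^2)p(z,w)\}|\,dz$$

is integrable. Let $f_t=f*N(0,t)$, with distribution function $F_t$, and put $I_t=f_t\circ F_t^{-1}$. Then $w$ has density $f_1$, and Stein's identity gives

$$\gamma=\int I_1\,d\omega>0.\tag{A.4}$$

The objective is coercive and, as above, its minimizers have $\theta_0^\top\theta>0$.

In this region, fix $w$, $\Pi x$ and, if $K=\infty$, the second observation. Each term of the gradient is then an integral over a half-line in $z$, whose endpoint $z^*$ is smooth in the parameters. Its derivative is a positive multiple of $p(z^*,w)/\theta_0^\top\theta$ times the outer product of the regressor vector at $z=z^*$.

Domination by $\bar p$ shows that the Hessian is continuous. It is positive definite because $p>0$ and $T$ is not constant. Likewise,

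$$\kappa f_r(b)=\int p\big((T(w)-b)/\kappa,\,w\big)\,dw\tag{A.5}$$

is bounded and continuous in $b$. ∎

The next lemma is the main step for Theorem 1. Its proof adapts the Brownian proofs of Bobkov's inequality by Capitaine et al. (1997) and Barthe and Maurey (2000). We use a random weight, which cancels the first-order drift exactly.

**Lemma 1.** *Let $(z,w)$ have density $p$, with $f$ as in (C2) and (C3). For a nondecreasing $U:\mathbb R\to\mathbb R$, put*

$$\tau=P\{U(w)\le z\},\qquad m=E\big(z1_{\{U(w)\le z\}}\big),\qquad H=\int p(U(w),w)\,dw.$$

*Then*

$$H-m\le I_0(\tau),\qquad I_1(\tau)\le(1+R)H-m.\tag{A.6}$$

*Moreover, $I_1\ge\sqrt{1-R^2}\,I_0$.*

**Proof.** *Step 1: the profiles $I_t$.* For $t>0$ let $k_t=-(\log f_t)''$. We claim that

$$0\le k_t\le(\sigma^2+t)^{-1}.\tag{A.7}$$

The lower bound holds because convolution preserves log-concavity. For the upper bound, complete the square in the convolution. This writes $f_t(e)\exp\{e^2/(2\sigma^2+2t)\}$ as a mixture of log-convex functions of $e$, so it is log-convex.

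Differentiate $I_t(F_t(e))=f_t(e)$ and use the heat equation. With $k=k_t(F_t^{-1}(u))$, this gives

$$I_t''(u)=-k/I_t(u),\qquad \partial_tI_t(u)=-kI_t(u)/2.\tag{A.8}$$

Also $I_t\to I_0$ locally uniformly on $(0,1)$ as $t\downarrow0$. Hence $I_0$ is concave. Integrating $\partial_t\log I_t\ge-1/\{2(\sigma^2+t)\}$ proves the last assertion of the lemma.

*Step 2: reduction.* By truncating, smoothing and adding a small linear term, $U$ is an almost-everywhere limit of smooth functions whose derivatives lie between two positive constants. The quantities $\tau,m,H$ converge along this approximation by dominated convergence. So assume that $U$ is of this kind.

Let $S=U^{-1}$ and $Q(z)=F_0(S(z)-z)$. Then $Q'=I_0(Q)(S'-1)$ is bounded and continuous. Stein's identity and a change of variable give

$$\tau=EQ(z),\qquad m=EQ'(z),\qquad H=E\{I_0(Q)+Q'\},\qquad I_0(Q)+Q'\ge0.\tag{A.9}$$

Thus $H-m=EI_0(Q)\le I_0(\tau)$ by Jensen's inequality.

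*Step 3: a submartingale.* Let $B$ be a Brownian motion on $[0,1]$, with filtration $\mathcal F_s$. For $s<1$ put

$$M_s=E\{Q(B_1)\mid\mathcal F_s\},\qquad N_s=E\{Q'(B_1)\mid\mathcal F_s\},\qquad X_s=I_{1-s}(M_s)>0.$$

Then $dM_s=N_s\,dB_s$. Write $\tilde k_s=k_{1-s}(F_{1-s}^{-1}(M_s))$. By Itô's formula and (A.8), the drift of $X_s$ is $\tilde k_s(X_s^2-N_s^2)/(2X_s)$. Define

$$a_s=\exp\Big(-\int_0^s\tilde k_u\,du\Big),\qquad \Psi_s=\{a_sX_s^2+(1-a_s)N_s^2\}^{1/2}.$$

By (A.7), $1-R^2\le a_s\le1$. The first-order terms in the drift of $\Psi$ add up to

$$-\tilde ka\,\frac{X^2-N^2}{2\Psi}+\frac{aX}{\Psi}\cdot\frac{\tilde k(X^2-N^2)}{2X}=0.$$

The second-order term is nonnegative, because $\Psi$ is convex in $(X,N)$. Since $\Psi$ is bounded, it is a submartingale, and $\Psi_0=I_1(\tau)$.

Now write $(X,N)=(X,-X)+(0,X+N)$. The triangle inequality gives $\Psi_s\le X_s+R|X_s+N_s|$. Letting $s\uparrow1$ and using bounded convergence and (A.9),

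$$I_1(\tau)\le EI_0(Q)+R\,E|I_0(Q)+Q'|=H-m+RH.\qquad∎$$

**Proof of Theorem 1.** (a) Apply Lemma 1 to $U_\tau=(T-b_\tau)/\kappa$, where $b_\tau=F_r^{-1}(\tau)$. The event $\{U_\tau(w)\le z\}$ is $\{r\le b_\tau\}$, so it has probability $\tau$.

By (A.5), $\int H(U_\tau)\,d\omega=h$. By (A.3), $\int m(U_\tau)\,d\omega=0$. Integrating (A.6) and using (A.4) gives

$$\frac\gamma{1+R}\le h\le\int I_0\,d\omega.$$

Since $V_0=s_J^2/(\int I_0\,d\omega)^2$, the first assertion follows. The last part of Lemma 1 gives $\Gamma^{-2}\le V_0/(1-R^2)$, and hence (2.2).

(b) For normal errors $I_1=R\,\phi\circ\Phi^{-1}$ and $\Gamma^{-2}=V_0/(1-R^2)$. It is therefore enough to treat $V\Gamma^2$.

Fix a large negative $a$. For $c\ge0$ let $U_{j,c}(w)=c-e^{-j(w-a)}$. As $j\to\infty$, also with varying $c_j\to c$, the quantities in Lemma 1 converge to

$$\tau=P(w<a\text{ or }z\ge c),\qquad H=\phi(c)P(\epsilon>a-c),\qquad m=H-f_1(a)P(z<c\mid w=a).$$

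The limit $m$ is positive at $c=0$ and negative for large $c$. So there is a bounded sequence $c_j$ with $m(U_{j,c_j})=0$ for large $j$. Along a subsequence it converges to a root $c=c(a)$ of $m$.

Take $y=U_{j,c_j}(w)$ and the single level $\tau_j=P(y\le z)$. The first-order conditions hold at intercept 0 and slope $\theta_0$. Hence

$$V\Gamma^2=\{I_1(\tau_j)/H(U_{j,c_j})\}^2\to\{I_1(\tau)/H\}^2.$$

Now let $a\to-\infty$. Since $\phi(c)/2\le H\le f_1(a)$, we have $c\to\infty$. The equation $m=0$ then gives

$$H\sim\phi(c)\sim f_1(a)=R\phi(Ra).$$

Thus $c\sim R|a|$, and Mills' ratio gives $1-\Phi(c)\sim R\Phi(Ra)$. As $P(z\ge c\mid w<a)\to0$, it follows that $\tau\sim(1+R)\Phi(Ra)$.

The function $\phi\circ\Phi^{-1}$ is regularly varying of index 1 at zero. Therefore

$$I_1(\tau)\sim(1+R)R\phi(Ra)\sim(1+R)H,$$

as required. Finally, $V$ is unchanged by increasing affine maps of $y$, and by the reflection $(z,\epsilon,y,\tau)\mapsto(-z,-\epsilon,-y,1-\tau)$. These turn the example into $y=e^{jw}$. ∎

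Theorems 2 and 4 rest on an inequality that holds at every approximately stationary point.

**Lemma 2.** *Let $K=\infty$ and $\theta\ne0$. Suppose that $r=y-\theta^\top x$ has a square-integrable density, and put $h(\theta)=\|\theta\|\int f_r^2$. If $|\theta_0^\top\nabla L(\theta)|\le|\gamma|/4$, then $|\gamma|\le C\Lambda h(\theta)$.*

**Proof.** Rescale $y$ so that $\|\theta\|=1$, and write $h=h(\theta)$. By the Cauchy–Schwarz inequality, the density of $\Delta r$ is at most $h$.

Let $W=\max(|\Delta z|,|\theta^\top\Delta x|)$, a maximum of two absolute $N(0,2)$ variables. If $\Delta y$ and $\Delta r$ have different signs, both are at most $W$ in absolute value. So (A.1) gives, for every $M\ge1$,

$$\tfrac34|\gamma|\le M^2h+\tfrac12t_M,\qquad t_M=E(W;\ W>M,\ |\Delta y|\le W).\tag{A.10}$$

*Arbitrary links.* We have $t_M\le2E(|\Delta z|;|\Delta z|>M)\le3e^{-M^2/4}$. Taking $M^2=4\log(6/|\gamma|)$ gives $|\gamma|\le8h\log(6/|\gamma|)$, which proves the claim.

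*Monotone links.* Here we bound $t_M$ by a multiple of $h$ plus a small multiple of $\gamma$. Let $\pi_z\in\ell_2(\mathbb Z)$ have entries $P(j<y\le j+1\mid z)$. Put

$$A=E\|\pi_z\|^2,\qquad D(z_1,z_2)=\tfrac12E(\operatorname{sgn}\Delta y\mid z_1,z_2).$$

We first show that

$$\|\pi_{z_1}-\pi_{z_2}\|^2\le4|D(z_1,z_2)|.\tag{A.11}$$

Let $z_1>z_2$, and let $F^{(1)}\le F^{(2)}$ be the two conditional distribution functions of $y$. Regard $F^{(2)}-F^{(1)}$ as a function of $(F^{(1)}+F^{(2)})/2\in[0,1]$, interpolating linearly across atoms. This function is nonnegative and 2-Lipschitz, and its integral is $D(z_1,z_2)$. On any interval over which it changes by $\delta$, its integral is at least $\delta^2/4$. Summing over the cells $(j,j+1]$ proves (A.11).

By monotonicity, $D\,\Delta z\ge0$, and $|D|$ is nondecreasing in $|\Delta z|$ for fixed $z_1+z_2$. The sum $z_1+z_2$ is independent of $\Delta z$. So Chebyshev's association inequality gives

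$$\gamma=\tfrac12E(|\Delta z||D|)\ge\tfrac12E|\Delta z|\,E|D|=E|D|/\sqrt\pi.$$

With (A.11), this yields

$$A=E\langle\pi_{z_1},\pi_{z_2}\rangle+\tfrac12E\|\pi_{z_1}-\pi_{z_2}\|^2\le P(|\Delta y|\le1)+4\gamma.\tag{A.12}$$

Next, if $|\Delta y|\le W$, the cell indices of $y_1$ and $y_2$ differ by at most $W+1$. Hence

$$P(|\Delta y|\le W\mid x_1,x_2)\le(2W+3)\|\pi_{z_1}\|\|\pi_{z_2}\|.$$

By the Cauchy–Schwarz inequality and the independence of $z_1,z_2$,

$$t_M\le\big[E\{W^2(2W+3)^2;W>M\}\big]^{1/2}A\le A/16$$

for a sufficiently large absolute constant $M$. Splitting according to whether $W\le M$ also gives

$$P(|\Delta y|\le1)\le2(M+1)h+t_M.$$

Combining these two bounds with (A.12), we get $15t_M\le2(M+1)h+4\gamma$. Substitution in (A.10) gives

$$\big(\tfrac34-\tfrac2{15}\big)\gamma\le\big\{M^2+(M+1)/15\big\}h.\qquad∎$$

**Proof of Theorem 2.** For (a), apply Lemma 2 at $\theta=\kappa\theta_0$ and use $V=1/(12h^2)$.

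For (b), let $y=z+v(z)\epsilon$ with $\epsilon\sim N(0,1)$. Take $v(z)=c$ for $|z|>c$ and $v(z)=M$ otherwise, where $c,M\ge1$. Conditionally on $x$, the response has a positive, continuous, uniformly bounded density, so (C1) holds. Conditional symmetry gives $\kappa=1$.

Put $p_c=P(|z|>c)$. As $M\to\infty$,

$$h\to\frac{p_c^2}{2\sqrt\pi\,c},\qquad \gamma\to\tfrac14E\Big[|\Delta z|\Big\{2\Phi\Big(\frac{|\Delta z|}{\sqrt2\,c}\Big)-1\Big\};\ |z_1|,|z_2|>c\Big].$$

The second limit has order $cp_c^2$. For the lower bound, keep the pairs with opposite signs. For the upper bound, use $|\Delta z|\le|z_1|+|z_2|$.

Choose $M$ large for each $c$, and let $c\to\infty$. Then $\log(1/\Gamma)\sim c^2$, and $V\Gamma^2=(\gamma/h)^2$ has order $c^4$. ∎

**Proof of Theorem 3.** (a) Condition (C2) holds for the error $\nu\epsilon$. We may assume $V_{LS}<\infty$. Put $v^2=\operatorname{var}(y-\kappa_{LS}z)$.

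First suppose that $V_{LS}\le1/(8\pi)$. Since $\kappa$ minimizes $L$ along $\theta_0$,

$$E|\Delta r|\le E|\Delta y-\kappa_{LS}\Delta z|\le\sqrt2\,v.$$

The triangle inequality and $E|\Delta z|=2/\sqrt\pi$ give $|\kappa-\kappa_{LS}|\le\sqrt{2\pi}\,v\le|\kappa_{LS}|/2$. The density of $\Delta r$ is at most $\int f_r^2$, so $E|\Delta r|\ge1/(4\int f_r^2)$. Therefore $h\ge|\kappa_{LS}|/(8\sqrt2\,v)$, and $V\le11V_{LS}$.

Now suppose that $V_{LS}>1/(8\pi)$. Let $\ell$ be the location score of $\nu\epsilon$, and let $i_f$ be the Fisher information of $f$. Integrating $\partial_zp(z,w)$ over $z$ shows that $E(z\mid w)=E(\ell\mid w)$. Hence

$$|\kappa_{LS}|=|\operatorname{cov}(y-\kappa_{LS}z,\ell)|\le v\sqrt{i_f}/\nu,$$

that is, $\nu^2\le i_fV_{LS}$. Let $\chi$ be the characteristic function of $\epsilon$. By (A.4) and Plancherel's identity,

$$\gamma=\frac1{2\pi}\int|\chi(\nu u)|^2e^{-u^2}du\ge\frac{c_f'}{1+\nu}$$

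for some $c_f'>0$. The link is monotone, so Theorem 2 gives $V\le C(1+\nu)^2/c_f'^2$. This is at most $V_{LS}$ times a constant depending only on $f$.

(b) Take $g(z)=M1_{\{z>c\}}$, with $c>0$ and $M^{-2}=1-\Phi(c)$. Condition (C1) holds as in the preceding proof, and $\kappa>0$. Since $\kappa_{LS}=M\phi(c)$ and $\operatorname{var}y\le2$,

$$V_{LS}\le2\{1-\Phi(c)\}/\phi(c)^2.$$

In the equation $E(\Delta z\operatorname{sgn}\Delta r)=0$, pairs on opposite sides of $c$ contribute at most $2\phi(c)$. Pairs on the same side have $\Delta r=\Delta\epsilon-\kappa\Delta z$ and contribute negatively. Thus

$$E\big[|\Delta z|\{2\Phi(\kappa|\Delta z|/\sqrt2)-1\};\ z_1,z_2\le0\big]\le2\phi(c).$$

The left side is at least $C^{-1}\min(\kappa,1)$, so $\kappa\le C\phi(c)$ for large $c$. Also $\int f_r^2\le\int\phi^2$, because $r$ contains the independent summand $\epsilon$. Hence $V\ge1/\{C\phi(c)^2\}$, and $V_{LS}/V\le C\{1-\Phi(c)\}\to0$. ∎

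**Proof of Theorem 4.** *Step 1: uniform convergence of gradients.* Let $\mathcal Q$ consist of 0 and a countable dense subset of $\{\theta:\Pi\theta\ne0\}$. Almost surely no residuals tie at any point of $\mathcal Q$. We claim that, with probability at least $1-e^{-t}$,

$$\sup_{\theta\in\mathcal Q}\|\nabla L_n(\theta)-\nabla L(\theta)\|\le\delta:=C\sqrt{(d+t)/n}.\tag{A.13}$$

Fix a unit vector $v$ and put $Z_v=\sup_{\mathcal Q}|v^\top(\nabla L_n-\nabla L)|$. Let $Z_v^*$ be the same supremum computed from $\lfloor n/2\rfloor$ disjoint pairs. Hoeffding's (1963) average over permutations and Jensen's inequality give $Ee^{uZ_v}\le Ee^{uZ_v^*}$ for $u>0$.

The functions $v^\top\Delta x\operatorname{sgn}(\Delta y-\theta^\top\Delta x)$ have envelope $|v^\top\Delta x|$. Their signs come from half-spaces in $\mathbb R^{d+1}$. So their $L_2$ covering numbers, relative to the envelope and uniformly over measures, are at most $(C/\eta)^{Cd}$ at radius $\eta<1$. The uniform entropy bound then gives $EZ_v^*\le C\sqrt{d/n}$ (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1).

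The Doob martingale difference of $Z_v^*$ for one pair is at most $C(|v^\top\Delta x|+1)/n$ in absolute value, and this bound is independent of the earlier pairs. Hence

$$Ee^{u(Z_v^*-EZ_v^*)}\le e^{Cu^2/n}.$$

A union bound over a $1/2$-net of at most $5^d$ unit vectors proves (A.13).

*Step 2: approximate stationarity.* Work on the event (A.13). Suppose that $L_n$ has a subgradient of norm at most $\eta$ at $\theta$. We show that

$$\sin(\theta,\theta_0)\le C\Lambda(\delta+\eta)/|\gamma|.\tag{A.14}$$

We may assume $\delta+\eta\le|\gamma|/4$, since otherwise the bound is trivial. Then $\theta\ne0$, because $\|\nabla L_n(0)\|\ge|\gamma|-\delta>\eta$. If $\Pi\theta=0$, there is nothing more to prove.

Otherwise $\nabla L$ is continuous at $\theta$. The function $L_n$ is convex and piecewise linear, so each subgradient at $\theta$ is a convex combination of gradients on the adjacent open cells. Each such cell contains points of $\mathcal Q$ arbitrarily close to $\theta$. Hence $\|\nabla L(\theta)\|\le\delta+\eta$.

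By (A.2), $h(\theta)\sin(\theta,\theta_0)\le\delta+\eta$. Lemma 2 now gives (A.14). Taking $\eta=0$ proves (a).

*Step 3: selection.* We use the primal–dual witness argument of Wainwright (2009). Solve the penalized problem on the coordinates in $\mathcal A$. The subgradient of $L_n$ in its optimality condition has the form $-n^{-1}\sum_i\alpha_ix_i$ with $|\alpha_i|\le1/2$. The $\alpha_i$ can be chosen as measurable functions of the responses and the covariates in $\mathcal A$.

Given these data, each coordinate of this vector outside $\mathcal A$ is centred normal with variance at most $1/(4n)$. All of these coordinates are below $\lambda$ in absolute value, except with probability at most $2de^{-2n\lambda^2}\le e^{-t}$. On that event, strict dual feasibility forces every minimizer of the full problem to vanish outside $\mathcal A$.

Apply Steps 1 and 2 to the coordinates in $\mathcal A$, with $q$ in place of $d$ and $\eta=\lambda\sqrt q$. If $q=1$, only the argument at $\theta=0$ is needed. This gives the bound in (b). Finally, $\hat\theta_{\lambda,j}=0$ implies $\sin(\hat\theta_\lambda,\theta_0)\ge|\theta_{0,j}|$, which proves the last assertion. ∎
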